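# The Worst-Case Mixing Time of Averaging Diffusion on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász-Simonovits theorem of Kamal and Bagchi shows that averaging diffusion on a hypergraph of conductance $\phi$ and volume $\Delta$ mixes in $O(\phi^{-2}\log\Delta)$ steps. The volume can be exponential in the number $n$ of vertices. We ask what the worst case is in terms of $n$, for unweighted hypergraphs without repeated hyperedges. For small $\phi$ and $n\ge\phi^{-5}$ it is $\Theta(\phi^{-2}\log n\log(1/\phi))$ in total variation and $\Theta(\phi^{-3}\log n)$ in relative error. We also determine the dependence on the rank when the rank bound is at least four. In terms of the spectral gap $\gamma$, we improve the standard bound $O(n/\gamma)$ on the total variation mixing time to $O(\sqrt n/\gamma)$, and show that $\sqrt n$ is attained with constant gap. Finally, we obtain a sweep-cut guarantee for linear and non-linear hypergraph PageRank that holds for every seed and does not involve the volume.

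## 1 INTRODUCTION

Diffusion-based clustering spreads mass from a seed and looks for the cut that holds it back. Its guarantees rest on convergence theorems: if every cut has large conductance, the mass spreads quickly. Kamal and Bagchi [8] proved such a theorem for the averaging diffusion on hypergraphs. From any initial state, this diffusion is close to stationarity after $O(\phi^{-2}\log\Delta)$ steps, where $\Delta$ is the sum of the degrees.

In a simple 2-graph, $\log\Delta=\Theta(\log n)$, so the distinction between volume and number of vertices disappears. A hypergraph is an arbitrary family of subsets, and $\log\Delta$ can be of order $n$. This leads to our question.

> How slowly can averaging diffusion converge on a family of distinct subsets of $n$ points, given its conductance or its spectral gap?

Some restriction such as distinctness is necessary. A path whose $i$th edge is repeated $2^i$ times has constant conductance and needs $\Omega(n)$ steps. Distinctness helps because a large family of sets must have large members, and large hyperedges force the volume to grow faster. We quantify this effect and obtain the following results.

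- **Conductance.** For rank at most $\kappa$ and conductance at least $\phi\ge 2/n$, the mixing time is
$$O\big(\phi^{-2}\,\log(n\phi)\,\log\min\{\kappa,\,n\phi,\,2/\phi\}\big).$$
This is optimal whenever $\kappa\ge4$ and $C/n\le\phi\le1/48$, where $C$ is an absolute constant. In particular, the 2-graph bound $O(\phi^{-2}\log n)$ fails for hypergraphs, by a factor of order $\log(1/\phi)$ when $n\ge\phi^{-5}$.
- **Relative error.** The uniform mixing time is $O(\phi^{-2}\min\{\kappa,1/\phi\}\log n)$. This is optimal in the same range if also $n\ge\phi^{-5}$. With no bound on the rank, the dependence on conductance is therefore cubic.
- **Spectral gap.** The mixing time is $O(\sqrt n/\gamma)$, and there are hypergraphs with $\gamma\ge1/60$ that need $\Omega(\sqrt n)$ steps.
- **Clustering.** Suppose a PageRank vector with teleportation constant $\alpha\le1/2$ exceeds the stationary measure by $\delta$ on some set. Then it has a sweep cut of conductance $O(\sqrt{\alpha\log n\log\kappa/\delta})$.

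When there are only polynomially many hyperedges, $\log\Delta=O(\log n)$ already. The gain is mainly for dense set families, such as those given by a rule or a sampler.

## 2 RELATED WORK

*Diffusion on hypergraphs.* The closest work is [8], which extends the theory of Lovász and Simonovits [13] to averaging diffusion. Cheeger inequalities for closely related operators appear in [3, 9]. Mixing bounds for other hypergraph processes were proved by Chitra and Raphael [7] and by Chan et al. [6]. Bounds of this kind pay for the logarithm of the inverse of the smallest stationary probability, which here is at most $\log\Delta=O(n)$. Sweep cuts of a non-linear PageRank were analyzed by Li, He and Milenkovic [11] and by Takai et al. [16].

*Mixing of reversible chains.* The bound of [8], like the evolving-set bound of Morris and Peres [14], also controls relative error. Our lower bound for relative error shows that no such bound can give our total variation result.

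We instead study the flux through level sets of a potential. This idea comes from Lovász and Kannan [12] and Kannan, Lovász and Montenegro [10], and for PageRank from Andersen and Chung [2]. The passage from PageRank to a fixed number of steps adapts an argument of Aldous [1], also used by Peres and Sousi [15]. Our spectral proof begins with Stampacchia's classical truncation argument. For 2-graphs, Barnes and Feige [4] and Brightwell and Winkler [5] obtained extremal bounds on random walks that depend on the absence of repeated edges. The new ingredient here is a count of the distinct hyperedges that can lie near one level of a potential.

## 3 PRELIMINARIES

### 3.1 Definitions

Throughout, $H=(V,E)$ is connected and unweighted, $|V|\ge2$, and $E$ is a set of $m$ *distinct* nonempty subsets of $V$. The degree $d(v)$ is the number of hyperedges containing $v$. We write $\mathrm{vol}(S)=\sum_{v\in S}d(v)$ and $\Delta=\mathrm{vol}(V)$. The *rank* of $H$ is the largest size of a hyperedge.

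The boundary $\partial S$ consists of the hyperedges meeting both $S$ and $V\setminus S$. The conductance of a nonempty proper subset $S$ is
$$\phi(S)=\frac{|\partial S|}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}},$$
and $\phi_H=\min_S\phi(S)\le1$.

An *$(n,\kappa,\phi)$-hypergraph* has at most $n$ vertices, rank at most $\kappa$, and $\phi_H\ge\phi>0$. For a nonempty family $F\subseteq E$, let $\|F\|=\sum_{e\in F}|e|$ be its total size and $r(F)=\|F\|/|F|$ its average size. All implied constants are absolute.

### 3.2 Diffusions on hypergraphs

*The averaging diffusion.* With $W=\mathrm{diag}(d)$, the averaging diffusion is $\mathcal A=\sum_e|e|^{-1}1_e1_e^TW^{-1}$. Its stationary measure is $\psi=d/\Delta$. It is self-adjoint for the norm $\|\xi\|_\psi^2=\sum_v\xi(v)^2/\psi(v)$, with eigenvalues in $[0,1]$. The gap $\gamma$ is one minus its second largest eigenvalue. The Laplacian $L=W-\mathcal AW$ satisfies
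$$\langle f,Lg\rangle=\sum_e\frac1{|e|}\sum_{\{u,v\}\subseteq e}(f(u)-f(v))(g(u)-g(v)).\tag{1}$$

The *mixing time* $t_{\rm mix}$ is the least $k$ such that $\|\mathcal A^ks-\psi\|_{TV}\le1/4$ for every probability measure $s$. The *uniform mixing time* $t_\infty$ is the least $k$ such that $|\mathcal A^ks(v)/\psi(v)-1|\le1/4$ for all $s$ and $v$.

We use three standard facts about reversible chains (see Levin and Peres [17]).

- **(F1)** A chain with bottleneck ratio $\Phi$ has gap at least $\Phi^2/2$. The bottleneck ratio of $\mathcal A$ is obtained by replacing $|\partial S|$ with $\sum_e|e\cap S||e\setminus S|/|e|\ge|\partial S|/2$. Hence $\gamma\ge\phi_H^2/8$.
- **(F2)** $|\mathcal A^ks(v)/\psi(v)-1|\le\Delta(1-\gamma)^k$.
- **(F3)** $\|\mathcal A^ks-\psi\|_{TV}\le2^{-\lfloor k/t_{\rm mix}\rfloor}$.

*Personalized PageRank.* Fix a seed measure $s$ and $\alpha\in(0,1)$. The averaging-based PageRank (APPRH) vector of [8] is $p=\alpha\sum_{i\ge0}(1-\alpha)^i\mathcal A^is$. Its $k$th Forward Push estimate keeps only the terms with $i<k$ and leaves the residue $\xi=(1-\alpha)^k\mathcal A^ks$. In both cases, taking $\xi=0$ for the exact vector, $p+\xi$ is a probability measure and $g=p/d$ satisfies
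$$Lg=\frac{\alpha}{1-\alpha}(s-p-\xi).\tag{2}$$

The non-linear PageRank vector is the solution $p$ of
$$\sum_e\big(\max_eg-\min_eg\big)\,b_e=\frac{2\alpha}{1-\alpha}(s-p),\qquad g=p/d.\tag{3}$$
Here $b_e$ is some convex combination of vectors $1_u-1_v$, where $u$ maximizes and $v$ minimizes $g$ on $e$. This solution exists, is unique, and is a probability measure [16, Theorem 1].

The *sweep cuts* of $p$ are the nonempty proper prefixes of an ordering of $V$ by decreasing $g$.

## 4 CONVERGENCE OF AVERAGING DIFFUSION

### 4.1 Terminology and level sets

For a function $f$ on $V$ and a threshold $t$, put
$$U_t=\{v:f(v)>t\},\qquad X(t)=\mathrm{vol}(U_t),\qquad Q(t)=\sum_vd(v)(f(v)-t)_+=\int_t^\infty X.$$
The function $Q$ is the Legendre transform of the Lovász-Simonovits curve of $f$. We measure how far a hyperedge lies from level $t$ by
$$\mathrm{dev}_e(t)=\frac1{|e|}\sum_{v\in e}|f(v)-t|.$$
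We call $f$ *centered* if $\{f>0\}$ and $\{f<0\}$ both have volume at most $\Delta/2$. Subtracting a median centers any function.

**Lemma 4.1.** *For all $f$ and $t$,*
$$\sum_{v\in U_t}Lf(v)=\sum_e\Big[\frac{|e\setminus U_t|}{|e|}\sum_{v\in e}(f(v)-t)_++\frac{|e\cap U_t|}{|e|}\sum_{v\in e}(t-f(v))_+\Big]\ \ge\sum_{e\in\partial U_t}\mathrm{dev}_e(t).$$

*Proof.* Apply (1) to $1_{U_t}$ and $f$, and split each difference $f(u)-f(v)$ at $t$. For a boundary hyperedge, both coefficients are at least $1/|e|$. ∎

The next lemma is the only place where distinctness enters. Its first inequality is the Gibbs variational inequality.

**Lemma 4.2.** *For every nonempty $F\subseteq E$ and all weights $y_v>0$,*
$$\ln|F|\le\sum_{v\in V}\ln(1+y_v)+\frac1{|F|}\sum_{e\in F}\sum_{v\in e}\ln\frac1{y_v}.\tag{4}$$
*In particular, if $|V|\le n$, then $\ln|F|\le r(F)\ln(3n)$.*

*Proof.* Since the members of $F$ are distinct, $\prod_v(1+y_v)\ge\sum_{e\in F}\prod_{v\in e}y_v$. The AM-GM inequality gives (4). For the last claim, take $y_v=1/n$ and use $r(F)\ge1$. ∎

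**Lemma 4.3.** *Let $H$ have at most $n$ vertices and rank at most $\kappa$. Suppose every nonempty proper prefix of some ordering of $V$ has conductance at least $\phi$. Then $r(E)\le\min\{\kappa,4/\phi\}$ and $\ln\Delta\le2r(E)\ln(3n)$.*

*Proof.* We have $r(E)=\Delta/m\le\kappa$. If $\Delta/m\le4$, then $r(E)\le4/\phi$ because $\phi\le1$. Otherwise every degree is below $\Delta/4$, so some prefix has volume in $[\Delta/4,\Delta/2]$. This gives $\phi\le4m/\Delta$. The last claim follows from $\Delta\le nm$ and Lemma 4.2. ∎

### 4.2 Convergence theorems

**Theorem 4.4.** *Every $(n,\kappa,\phi)$-hypergraph has $t_\infty=O(\phi^{-2}\min\{\kappa,1/\phi\}\log n)$.*

*Proof.* Combine (F1), (F2) and Lemma 4.3. ∎

Our main theorem shows that, in total variation, the factor $\min\{\kappa,1/\phi\}$ can be replaced by its logarithm.

**Theorem 4.5.** *Every $(n,\kappa,\phi)$-hypergraph has $t_{\rm mix}=O(n/\phi)$. If $n\phi\ge2$, then*
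$$t_{\rm mix}=O\Big(\frac{\log(n\phi)\,\log\min\{\kappa,\,n\phi,\,2/\phi\}}{\phi^2}\Big).$$

**Theorem 4.6.** *Every hypergraph with $n$ vertices and spectral gap $\gamma$ has $t_{\rm mix}=O(\sqrt n/\gamma)$.*

Both theorems are proved in Section 7.

## 5 CONDUCTANCE BOUNDS FOR PAGERANK

The clustering guarantee in [8, Theorem 5.4] contains the logarithm of a volume. The following bound does not.

**Theorem 5.1.** *Let $H$ have at most $n$ vertices and rank at most $\kappa$. Let $s$ be any probability measure and let $0<\alpha\le1/2$. Let $p$ be the APPRH vector, one of its Forward Push estimates, or the non-linear PageRank vector. If every sweep cut of $p$ has conductance at least $\phi>0$, then for all $S\subseteq V$,*
$$p(S)-\psi(S)=O\Big(\frac{\alpha\,\log n\,\log\min\{\kappa,2/\phi\}}{\phi^2}\Big),$$
*as an upper bound. In particular, if $p(S)-\psi(S)\ge\delta>0$ for some $S$, then some sweep cut has conductance $O(\sqrt{\alpha\log n\log\kappa/\delta})$.*

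The proof is in Section 7.

*Remark.* The bounds stated in [8, Corollary 5.5] and [16, Lemma 4] are $O(\sqrt\alpha)$ for constant $\delta$, with no dependence on the size of $H$. Theorem 6.1(c) below shows that no bound of that form holds in general.

## 6 EXTREMAL HYPERGRAPHS

**Theorem 6.1.** *There is an absolute constant $C$ such that, whenever $\kappa\ge4$ and $C/n\le\phi\le1/48$, some $(n,\kappa,\phi)$-hypergraph satisfies*

*(a) $t_{\rm mix}=\Omega\big(\phi^{-2}\log(n\phi)\log\min\{\kappa,n\phi,2/\phi\}\big)$.*

*If also $n\ge\phi^{-5}$, the same hypergraph satisfies the following.*

*(b) $t_\infty=\Omega(\phi^{-2}\min\{\kappa,1/\phi\}\log n)$.*

*(c) For some seed measure and some $\alpha=\Theta\big(\phi^2/(\log n\log\min\{\kappa,2/\phi\})\big)$, both the APPRH vector and the non-linear PageRank vector exceed $\psi$ by at least $3/8$ on some set.*

**Theorem 6.2.** *For every $N\ge3$ there is a hypergraph on $N(N+1)$ vertices with $\gamma\ge1/60$ and $t_{\rm mix}\ge N-2$.*

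Both constructions are in Section 7.

Kamal and Bagchi observed that hypergraph conductance and clique-expansion conductance can rank cuts differently [8, Figure 1]. Our results separate the two notions in a second way. Constant hypergraph conductance forces mixing in $O(\log n)$ steps. Constant conductance of the weighted clique expansion underlying $\mathcal A$ is equivalent to a constant gap, and it allows $\Theta(\sqrt n)$ steps.

## 7 PROOFS

We begin with three lemmas. The first two bound how many well-separated levels a potential can have.

**Lemma 7.1.** *Fix $f$. Let $t_1>\dots>t_N$ and $\rho_1,\dots,\rho_N>0$ be such that the windows $[t_j-2\rho_j,t_j+2\rho_j]$ are pairwise disjoint. Suppose that for every $j$,*
$$|\partial U_{t_j}|\ge\phi X(t_j)>0\qquad\text{and}\qquad\sum_{e\in\partial U_{t_j}}\mathrm{dev}_e(t_j)\le\frac{\phi X(t_j)\rho_j}2.$$
*Then the families $F_j=\{e:\mathrm{dev}_e(t_j)\le\rho_j\}$ are nonempty and satisfy*
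$$|F_j|\ge\frac\phi4\sum_{i<j}\|F_i\|.\tag{5}$$

*Proof.* By Markov's inequality, $|F_j|\ge\phi X(t_j)/2$. Each $e\in F_i$ has more than half of its vertices in the $i$th window, so the families are disjoint. For $i<j$, that window lies above $t_j$. Counting incidences gives $X(t_j)\ge\frac12\sum_{i<j}\|F_i\|$. ∎

**Lemma 7.2.** *Let $0<\phi\le1$, $\ell\ge1$ and $1\le R\le8/\phi$. Suppose nonempty families $F_1,\dots,F_N$ satisfy (5) and*
$$\ln|F_j|\le\ell\min\{r(F_j),R\}\quad\text{for all }j.$$
*Then $N=O(\ell\ln(1+R)/\phi)$.*

*Proof.* Let $Y_j=\frac\phi4\sum_{i<j}\|F_i\|$, so that $(j-1)\phi/4\le Y_j\le|F_j|$. For $j\ge1+4/\phi$ we have $Y_j\ge1$, and $z_j=1+\ell^{-1}\ln Y_j$ lies in $[1,1+R]$. For these $j$ we also have $r(F_j)\ge\max\{1,z_j-1\}\ge z_j/2$. Therefore
$$Y_{j+1}=Y_j+\frac\phi4r(F_j)|F_j|\ge Y_j\Big(1+\frac{\phi z_j}8\Big).$$
Since $\phi z_j\le9$, we have $\ln(1+\phi z_j/8)\ge\phi z_j/16$. Hence $z_{j+1}\ge z_j(1+\phi/(16\ell))$. The bound $z_N\le1+R$ completes the proof. ∎

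**Lemma 7.3.** *Let $T\ge1$. Suppose that every $h$ with $|Lh(v)|\le d(v)$ for all $v$ satisfies $\max h-\min h\le T$. Then $t_{\rm mix}=O(T)$.*

*Proof.* Fix $s$, and let $p$ be its APPRH vector for $\alpha=1/(16T+1)$. Given $S\subseteq V$, connectivity lets us solve $Lh=W(1_S-\psi(S)1_V)$. By (2),
$$p(S)-\psi(S)=\langle g,Lh\rangle=\frac1{16T}\langle s-p,h\rangle\le\frac1{16}.$$
Thus $\|p-\psi\|_{TV}\le1/16$.

Put $\mu_j=\alpha(1-\alpha)^j\mathcal A^js$ and $\theta(v)=\min\{1,\psi(v)/p(v)\}$. Let $M_j$ be the pointwise product $\theta\cdot(\mu_0+\dots+\mu_j)$, with $M_{-1}=0$. Then $0\le M_j\le\psi$, so $\|M_j\|_\psi\le1$. For $I=\lceil3/\alpha\rceil$ we have $(1-\alpha)^I\le1/16$, so $M_I$ has mass at least $7/8$.

For $k=9I$, summation by parts gives the pointwise inequality
$$\mathcal A^ks\ \ge\ \sum_{j=0}^I\mathcal A^{k-j}(M_j-M_{j-1})=\mathcal A^{k-I}M_I+\sum_{j=0}^{I-1}(\mathcal A^{k-j}-\mathcal A^{k-j-1})M_j.$$
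The first term on the right is at most $\psi$ and has mass at least $7/8$. Since the spectrum of $\mathcal A$ lies in $[0,1]$, the operator $\mathcal A^{a+1}-\mathcal A^a$ has norm at most $1/(a+1)$. As $\|\cdot\|_1\le\|\cdot\|_\psi$, the last sum has $\ell_1$ norm at most $I/(k-I)=1/8$. Hence
$$\|\mathcal A^ks-\psi\|_{TV}=\sum_v(\psi-\mathcal A^ks)_+(v)\le\tfrac14.\qquad∎$$

**Proof of Theorem 4.5.** Let $|Lh|\le d$, with $h$ centered. By Lemma 7.3 and the symmetry $h\mapsto-h$, it suffices to bound $\max h$.

Put $f=\phi h/2$, $M=\max f$ and $N=\lfloor M/5\rfloor$. Then $\max h\le10(N+1)/\phi$. Take $t_j=M-5j$ and $\rho_j=1$ for $1\le j\le N$. Each $U_{t_j}$ is nonempty and has volume at most $\Delta/2$, so $|\partial U_{t_j}|\ge\phi X(t_j)$. By Lemma 4.1, the sum of the deviations over its boundary is at most $\phi X(t_j)/2$. Thus Lemma 7.1 applies.

Define
$$Z_j=\sum_v\exp(-|f(v)-t_j|).$$
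The levels are spaced by $5$, so $\sum_jZ_j\le3n$. By Jensen's inequality, every $e\in F_j$ satisfies $|e|\le3Z_j$. In particular $Z_j\ge1/3$, so $N\le9n$. This proves the first claim.

Now let $b=n\phi\ge2$. We may assume $N>6/\phi$, since otherwise the desired bound holds. Then at least half of the indices have $Z_j\le6n/N\le b$. Keep only these indices. Inequality (5) remains true for the subsequence.

For a retained index, apply (4) with $y_v=\exp(-|f(v)-t_j|)/b$. This gives
$$\ln|F_j|\le1+(1+\ln b)\,r(F_j)\le\ell\,r(F_j),\qquad\text{where }\ell=2+\ln b.$$
We also have $r(F_j)\le\min\{\kappa,3b\}$.

Set $R=\min\{\kappa,3b,8/\phi\}$. We claim that $\ln|F_j|\le\ell R$. If $b\le1/\phi$, then $R=\min\{\kappa,3b\}$ and the claim is immediate. If $b>1/\phi$, then $n<b^2$, and Lemmas 4.2 and 4.3 supply the remaining bound
$$\ln|F_j|\le\ln m\le\frac4\phi\ln(3n)\le\frac{8\ell}\phi.$$
Lemma 7.2 now gives $N=O(\ell\ln(1+R)/\phi)$, which proves the second claim. ∎

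**Proof of Theorem 4.6.** Again let $h$ be centered with $|Lh|\le d$. Put $f=\gamma h/2$ and $M=\max f$. By Lemma 7.3 and symmetry, it suffices to prove $M=O(\sqrt n)$. We may assume $M\ge1+\ln(2n)$.

*The level sets are large.* For $t\ge0$, the function $f_t=(f-t)_+$ is supported on a set of volume at most $\Delta/2$. Hence
$$\frac\gamma2\sum_vd(v)f_t(v)^2\le\langle f_t,Lf_t\rangle\le\langle f_t,Lf\rangle\le\frac\gamma2Q(t).$$
The middle inequality follows from (1), because truncation is monotone and 1-Lipschitz. By Cauchy-Schwarz, $Q(t)^2\le X(t)Q(t)$, so $Q\le X=-Q'$ almost everywhere. Thus $\exp(t)Q(t)$ is nonincreasing on $[0,\infty)$. Since $Q(M-1)\ge1$,
$$X(t)\ge Q(t)\ge\exp(M-1-t)\qquad(0\le t\le M-1).\tag{6}$$

*Many hyperedges lie near each level.* Split $\mathrm{dev}_e(t)$ into its parts below and above $t$. Lemma 4.1 controls the first part and $Q(t)$ controls the second:
$$\sum_e|e\cap U_t|\,\mathrm{dev}_e(t)\le\sum_{v\in U_t}Lf(v)+Q(t)\le\frac32X(t).$$
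The weights $|e\cap U_t|$ sum to $X(t)$, and each is at most $n$. Therefore the family $F=\{e:\mathrm{dev}_e(t)\le3\}$ has at least $X(t)/(2n)$ members.

*There are too few vertices for many such levels.* Apply (4) to $F$ with $y_v=\exp(3-|f(v)-t|)$. The last term of (4) is nonpositive. With $M'=M-1-\ln(2n)$, inequality (6) gives
$$M'-t\le\sum_v\ln\big(1+\exp(3-|f(v)-t|)\big)\qquad(0\le t\le M').$$
Integrate over $t$. Since $\ln(1+\exp x)\le x_++\exp(-|x|)$, each vertex contributes at most $13$. So $M'^2/2\le13n$, and $M\le1+\ln(2n)+\sqrt{26n}$. ∎

**Proof of Theorem 5.1.** Let $c$ be a median of $g=p/d$, and let $f$ be either $g-c$ or $c-g$. For $0\le t<\max f$, the set $U_t$ is a sweep cut or the complement of one, and its volume is at most $\Delta/2$. So $|\partial U_t|\ge\phi X(t)$. Moreover,
$$\sum_{e\in\partial U_t}\mathrm{dev}_e(t)\le4\alpha.$$
For the linear vectors, this follows from (2) and Lemma 4.1. For the non-linear vector, sum (3) over $U_t$. Only boundary hyperedges contribute, all with the same sign. Each contributes $\max_eg-\min_eg\ge\mathrm{dev}_e(t)$ in absolute value.

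Let $N=\lfloor\phi Q(0)/(80\alpha)\rfloor$. Define $t_1>\dots>t_N\ge0$ by $Q(t_j)=80\alpha j/\phi$, and put $\rho_j=8\alpha/(\phi X(t_j))$. The radii are nonincreasing, and
$$(t_j-t_{j+1})X(t_{j+1})\ge80\alpha/\phi=10\rho_jX(t_j).$$
Discard the index $N$ and every $j$ with $X(t_{j+1})>2X(t_j)$. This removes at most $1+\log_2\Delta$ indices. Each remaining $j$ has $t_j-t_{j+1}\ge5\rho_j$. The remaining windows are therefore disjoint, and Lemma 7.1 applies to them.

By Lemmas 4.2 and 4.3, Lemma 7.2 applies with $\ell=\ln(3n)$ and $R=r(E)\le\min\{\kappa,4/\phi\}$. Also $\ln\Delta=O(\ell/\phi)$. Hence $N=O(\ell\ln(1+R)/\phi)$, and
$$Q(0)=O(\alpha\ell\ln(1+R)/\phi^2).$$
Adding the bounds for the two choices of $f$ gives the same estimate for $\sum_vd(v)|g(v)-c|$. Finally, since $p(V)\le1$,
$$p(S)-\psi(S)\le p(S)-p(V)\psi(S)=\sum_vd(v)(g(v)-c)(1_S(v)-\psi(S))\le\sum_vd(v)|g(v)-c|.\qquad∎$$

**Proof of Theorem 6.1.** Put $K=\lfloor1/(12\phi)\rfloor\ge4$, and choose a prime $w\in[\sqrt{n\phi}/2,\sqrt{n\phi}]$. Set
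$$q=\lfloor\tfrac12\log_2w\rfloor,\qquad R=\min\{\kappa,K,\lfloor\sqrt w\rfloor\},\qquad J=q(R-3).$$
We take $C$ large enough that $q\ge12$. Then $R\ge4$.

*Construction.* The vertex set consists of layers $V_1,\dots,V_{N+1}$, each a copy of $\mathbb Z_w$. A *block* of hyperedges joins each layer to the next. The $N$ blocks are grouped into consecutive *stages* $j=1,\dots,J$. Stage $j$ has $N_j=\lceil K/r_j\rceil$ blocks, where $r_j=2+\lceil j/q\rceil\le R-1$.

For block $i$ in stage $j$, choose a family $\mathcal B_i$ of $r_j$-subsets of $V_i$ that is a union of $2^j$ translation orbits. Every orbit has $w$ members because $w$ is prime. There are enough orbits because $r_j\le\sqrt w$ implies
$$\frac1w\binom w{r_j}\ge w^{r_j/2-1}\ge2^{q(r_j-2)}\ge2^j.$$
Block $i$ consists of the $m_i=2^jw^2$ sets $B\cup\{v\}$ with $B\in\mathcal B_i$ and $v\in V_{i+1}$.

All hyperedges are distinct and have size at most $\kappa$. Since $N\le2Kq\ln R\le Kw-1$, there are at most $Kw^2\le n$ vertices. Simultaneous translation of all layers is an automorphism, so degrees are constant on each layer.

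Write $V_{\le i}=V_1\cup\dots\cup V_i$ and $x_i=\mathrm{vol}(V_{\le i})$. The total size of stage $j$ lies between $K2^jw^2$ and $\frac83K2^jw^2$. Summing over stages gives
$$x_i\le6Km_i,\qquad Km_N\le\Delta\le6Km_N,\qquad x_i\ge Km_i/2\ \text{ outside stage }1.\tag{7}$$

*Conductance.* Let $U\subseteq V$, and put $a_i=|U\cap V_i|/w$ and $a=a_{N+1}$. Choose a random hyperedge $B\cup\{v\}$ of block $i$ and a random $u\in B$. The pair $(u,v)$ is uniform on $V_i\times V_{i+1}$. So the fraction of block $i$ that is cut is at least
$$a_i(1-a_{i+1})+(1-a_i)a_{i+1}\ge\max\big\{|a_i-a_{i+1}|,\ \min\{a_{i+1},1-a_{i+1}\}\big\}.$$
Summation by parts gives $\mathrm{vol}(U)-a\Delta=\sum_{i\le N}x_i(a_i-a_{i+1})$. By (7), both $|\mathrm{vol}(U)-a\Delta|$ and $\Delta\min\{a,1-a\}$ are at most $6K|\partial U|$. Their sum is at least $\min\{\mathrm{vol}(U),\Delta-\mathrm{vol}(U)\}$. Hence $\phi_H\ge1/(12K)\ge\phi$.

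*Parts (a) and (c).* Let $i^*$ be the last block of stage $J-4$, and let $S=V_{\le i^*}$. By (7), $\psi(S)\le3/8$, and
$$\sum_{i\le i^*}\frac{x_i}{m_i}\ge\frac{K^2}2\sum_{j=2}^{J-4}\frac1{r_j}\ge\frac{K^2}2\Big(q\ln\frac R3-\frac53\Big)\ge T:=\frac{K^2q}4\ln\frac R3.$$
Note that $T>6$ and $T=\Theta(\phi^{-2}\log(n\phi)\log\min\{\kappa,n\phi,2/\phi\})$.

Let $s$ be uniform on $V_1$, let $\alpha=3/T$, and let $p$ be either PageRank vector. By uniqueness and symmetry, $g$ has a constant value $g_i$ on $V_i$. Sum (2) or (3) over $V_{\le i}$. The left side becomes $c_i(g_i-g_{i+1})$, where $c_i=m_ir_j/(r_j+1)$ in the linear case and $c_i=m_i$ in the non-linear case. In both cases,
$$m_i(g_i-g_{i+1})\ge\alpha(1-p(V_{\le i}))\ge0.$$
It follows that
$$p(S)\ge\sum_{i\le i^*}x_i(g_i-g_{i+1})\ge\alpha T(1-p(S))=3(1-p(S)).$$
So $p(S)\ge3/4$ and $p(S)-\psi(S)\ge3/8$. This proves (c).

For APPRH, (F3) gives $\|p-\psi\|_{TV}\le2\alpha t_{\rm mix}$. Hence $t_{\rm mix}\ge T/16$, which proves (a).

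*Part (b).* If $n\ge\phi^{-5}$, then $R=\min\{\kappa,K\}$ and $q=\Theta(\log n)$. Let $f=(N_1+1-i)_+$ on $V_i$. Then $\langle f,Lf\rangle\le N_1m_1$, while
$$\langle f,Wf\rangle\ge3m_1\sum_{i=1}^{N_1}i^2\ge m_1N_1^3.$$
Since $N_1\ge K/3$, Jensen's inequality for the spectral measure gives
$$\langle f,\mathcal A^kWf\rangle\ge(1-9/K^2)^k\langle f,Wf\rangle.$$
At $k=t_\infty$, Cauchy-Schwarz and (7) bound the left side by
$$\frac5{4\Delta}\langle f,d\rangle^2\le\frac{5x_{N_1}}{4\Delta}\langle f,Wf\rangle\le15\cdot2^{-J}\langle f,Wf\rangle.$$
Since $J\ge12$ and $K\ge4$, we get $t_\infty=\Omega(K^2J)=\Omega(K^2qR)$. ∎

**Proof of Theorem 6.2.** For $1\le i\le N$, let the layer $V_i$ consist of $i$ disjoint pairs. For $i<N$, block $i$ consists of the $m_i=2^{2i+1}$ sets that contain exactly one vertex from each pair in $V_i\cup V_{i+1}$.

By symmetry, $L$ and $W$ preserve the space of functions that are constant on each layer. They also preserve its orthogonal complement, the functions that sum to zero on each layer. We bound the gap on the two spaces separately.

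Suppose $f$ sums to zero on each layer. For a random hyperedge $e$ of one block, $\sum_{v\in e}f(v)$ is a sum of independent terms with total mean zero. Its second moment is therefore at most $\mathbb E\sum_{v\in e}f(v)^2$. Since $|e|\ge3$,
$$\langle f,Lf\rangle=\langle f,Wf\rangle-\sum_e\frac1{|e|}\Big(\sum_{v\in e}f(v)\Big)^2\ge\frac23\langle f,Wf\rangle.$$

On layer-constant functions, the diffusion is a birth-and-death chain. Its weight between layers $i$ and $i+1$ is
$$c_i=m_i\,\frac{i(i+1)}{2i+1}\ge\frac{im_i}2.$$
Also $\mathrm{vol}(V_{\le i})\le2i\sum_{j\le i}m_j\le\frac83im_i$. In any nontrivial partition of the layers, one side omits $V_N$. If its highest layer is $V_i$, the cut has weight at least $c_i\ge\frac3{16}\mathrm{vol}(V_{\le i})$. The bottleneck ratio is thus at least $3/16$, and (F1) gives $\gamma\ge9/512>1/60$.

After $N-3$ steps, mass started in $V_1$ is still inside $V_{\le N-2}$. This set has stationary measure at most
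$$\frac{\frac83(N-2)m_{N-2}}{(2N-1)m_{N-1}}\le\frac13.$$
Hence $t_{\rm mix}\ge N-2$. ∎

## 8 CONCLUSION

For unweighted hypergraphs without repeated hyperedges, the convergence of averaging diffusion can be bounded by the number of vertices in place of the volume. We determined the worst-case mixing time in terms of conductance up to a constant factor, for $\kappa\ge4$ and $C/n\le\phi\le1/48$. We also showed that the largest possible ratio of mixing time to relaxation time $1/\gamma$ is $\Theta(\sqrt n)$. Our example for the latter has constant gap, and we have not determined the worst case for every prescribed value of $\gamma$.
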